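# Repeated Conformal Rescaling Lets a Kernel-Penalized SVM Learn High-Dimensional Nonlinear Boundaries in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract:** Conformal rescaling of the kernel near a preliminary decision boundary has been used since 1999 to improve support vector machines (SVMs). We show that a repeated form of it gives an exponential improvement in the exponent of the learning cost. Suppose the Bayes boundary is a nonsingular polynomial or suitably analytic surface involving $q$ of $p$ features. The design is Gaussian or a log-Lipschitz perturbation of it. The label noise is unknown, may be discontinuous, and may depend on all $p$ features. A sequence of $O(\log(1/\varepsilon))$ convex kernel-penalized SVMs then recovers the Bayes rule to error $\varepsilon$ from $(2q)^{\operatorname{polylog}(1/\varepsilon)}\log(2p)$ observations, in time $(2p)^{\operatorname{polylog}(1/\varepsilon)}$. It selects exactly the active features if each has influence at least $12\varepsilon$. No low-dimensional structure is needed, and $q=p$ is allowed. The best previous bound we know for this problem has exponent of order $\varepsilon^{-2}$. We also prove that the guarantee fails without rescaling, and that statistical query algorithms need a nonsingularity condition.

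**Keywords:** conformal transformation; data-adaptive kernel; feature selection; Massart noise; oracle property; rational approximation; support vector machine

## 1. Introduction

Amari and Wu [1] proposed fitting an SVM, choosing a positive function $c$ that peaks on the fitted boundary, and refitting with the kernel $c(x)K(x,z)c(z)$. The idea was developed for imbalanced data in [2–4]. Liu, Zhao and He [5] combined it with a penalty on the kernel, in order to find a nonlinear boundary and its features together. Their oracle statement concerns a local minimizer in the kernel weights, with the dual variables held fixed. It does not show that the classifier approaches the Bayes rule, or that rescaling helps. We know of no earlier theorem showing that conformal rescaling improves the order of the learning cost.

The underlying difficulty is label noise whose level varies with the features. The general method for this setting is $L_1$ polynomial regression [6,7]. Under a Gaussian design, it attains excess risk $\varepsilon$ for boundaries of degree $\ell$ in time $p^{\tilde O(\ell^2/\varepsilon^2)}$ [8]. For arbitrary labels, statistical query algorithms need an exponent polynomial in $1/\varepsilon$ [9].

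Faster methods are known for linear boundaries under Massart noise, where each label is flipped with an unknown probability bounded away from $1/2$. Halfspaces through the origin can be learned in polynomial time [10–12]. General halfspaces have statistical query complexity $p^{\Theta(\log(1/\varepsilon))}$, and the hard cases are the imbalanced ones [13]. For nonlinear boundaries, the fast noise-tolerant methods we know bound the error by a power or a multiple of the optimal error. This holds both for polynomial boundaries [14,15] and for boundaries depending on a few linear projections [16,17]. Such bounds leave a constant excess risk when the classes overlap.

This paper proves a quasi-polynomial bound for nonlinear boundaries of any intrinsic dimension, and the method that attains it is conformal rescaling. A suitable factor $c$ acts as a denominator, so the SVM fits a rational function in place of a polynomial. Rational functions approximate a jump exponentially better, provided their poles are near the jump. We show that the previous classifier always locates the poles well enough to halve a weighted error, with a degree that does not depend on the dimension.

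Several ingredients are borrowed. The rational approximation is in the spirit of Newman [18]. Taking a denominator from a previous fit goes back to [19], and localization near a current classifier is used in [10,14,20]. Our smoothing step adapts threshold dynamics [21] and its extrapolated version [22]. The kernel penalty is the convex one of [23,24].

Section 2 gives the framework. Section 3 describes the method and states its oracle property. Section 4 gives examples and lower bounds, and Section 5 concludes. All proofs are in Appendix A.

## 2. Notation and Framework

Let $(X,Y)\in\mathbb R^p\times\{-1,1\}$, and put $r(x)=E[Y\mid X=x]$. The Bayes rule is $f_B=\operatorname{sign}r$, with $\operatorname{sign}0=1$. Let $\gamma=N(0,I_p)$, let $\|\cdot\|_2$ be the norm of $L^2(\gamma)$, and let $Z,Z'$ be independent with law $\gamma$. The law $P_X$ of $X$ has an unknown density $\omega$ with respect to $\gamma$.

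The influence of feature $j$ on a function $v$ is
$$I_j(v)=\tfrac12E\big(v(Z)-v(Z^{(j)})\big)^2,$$
where $Z^{(j)}$ is $Z$ with coordinate $j$ redrawn. For $S\subseteq\{1,\dots,p\}$, let $\Pi_Sv$ be the $\gamma$-average of $v$ over the coordinates outside $S$.

### 2.1. Geometric Conditions

Fix an accuracy $\varepsilon\in(0,1/2]$, integers $\ell,J\ge1$ and $1\le q\le p$, and numbers $L\ge2$, $\Lambda\ge0$, $\kappa\ge1$. We assume that the following hold for some polynomial $g$ of degree at most $\ell$ and some exceptional set $\mathcal N$.

**C1.** The function $\log\omega$ is $\Lambda$-Lipschitz.

**C2.** Outside $\mathcal N$, $|g|\le L$ and $|g|+\|\nabla g\|\ge1$.

**C3.** Outside $\mathcal N$, $\rho/L\le r\operatorname{sign}g\le L\rho$, where $\rho=\min(1,|g|)^{\kappa-1}$.

**C4.** The functions $g$ and $\omega$ depend only on a set $S^*$ of at most $q$ features.

**C5.** $\gamma(\mathcal N)\le2^{-4J}$ and $J\ge C_0\{\Lambda^2+\log(\ell L/\varepsilon)\}$, where $C_0$ is a sufficiently large constant depending only on $\kappa$.

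Condition C2 says that the boundary is nonsingular, apart from a set of small measure. For $\kappa=1$, C3 is Massart's condition. For $\kappa>1$, it lets the signal vanish at the boundary. It imposes no continuity on $r$. Condition C4 is empty when $q=p$.

Throughout, we write
$$M=\ell LJ,\qquad \theta=2^{-J},\qquad \eta=\theta^{1/3},\qquad f^\circ=\operatorname{sign}g .$$
The letter $C$ denotes positive constants that depend only on $\kappa$, and not on $C_0$. For $f:\mathbb R^p\to[-1,1]$, progress is measured by
$$\delta(f)=\int u_f\,\rho\,\omega\,d\gamma,\qquad u_f=\frac{1-f^\circ f}{2}=\frac{|f-f^\circ|}{2}.$$

### 2.2. Kernel-Penalized SVM

For each set $A$ of at most $k$ features, let $K_A(x,z)=\exp(-\|x_A-z_A\|^2/2)$, with reproducing kernel Hilbert space $H_A$. The empty set gives the constants. Define
$$\Omega(w)=\inf\Big\{\sum_A\|w_A\|_{H_A}:\ w=\sum_Aw_A\Big\}.$$
Given a conformal factor $c$ and $n$ observations, we solve the convex problem
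$$\min_w\ \frac1n\sum_{i=1}^n\big(1-y_i\,c(x_i)w(x_i)\big)_++\lambda\Omega(w).\tag{1}$$
Equivalently, we fit an SVM with kernel $c(x)\{\sum_A\mu_AK_A(x,z)\}c(z)$ and regularization weight $\lambda/2$, and optimize over $\mu_A\ge0$ with penalty $(\lambda/2)\sum_A\mu_A$.

## 3. Methodology of the Repeated Data-Adaptive SVM

### 3.1. Smoothed Decision Functions

The fitted classifier is smoothed before it enters the conformal factor. Ordinary smoothing would move a curved boundary, so we extrapolate to zero bandwidth. Put
$$Z_t=Z\cos t+Z'\sin t,\qquad T_tv(x)=E[v(Z_t)\mid Z=x].$$
Let $h=M^{-5}$ and $t_0=h/J^4$. For $1\le i\le J$, let $t_i=h\sin^2\frac{(2i-1)\pi}{4J}$ be the Chebyshev nodes of $[0,h]$, with Lagrange basis polynomials $l_i$. Define
$$\mathcal T=\sum_{i=0}^Ja_iT_{t_i},\qquad a_0=1,\quad a_i=l_i(0)-l_i(t_0)\quad(i\ge1).\tag{2}$$
Part (b) of the following lemma says that $\mathcal T$ leaves the true boundary in place, up to an exponentially small error.

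**Lemma 1.** *Under C2 and C5, there is a set $\mathcal G$ with $\gamma(\mathcal G^c)\le\theta$ such that, for $x\in\mathcal G$:*

*(a) $\Pr(|g(Z_t)|\le y\mid Z=x)\le3y/t+2\theta$ for $0<t\le h$ and $0<y\le1/4$;*

*(b) $f^\circ(x)\,\mathcal Tf^\circ(x)\ge C^{-1}\min(1,|g(x)|)-C\theta$.*

The error of a classifier $f$ can vary greatly along the boundary. Its local size is described by
$$V=\theta+2\sum_{i=0}^J|a_i|\,T_{t_i}u_f .\tag{3}$$
This function is used only in the analysis.

**Lemma 2.** *Assume C1–C5, and let $f:\mathbb R^p\to[-1,1]$ be measurable. Then $\theta\le V\le3$, $|\mathcal Tf-\mathcal Tf^\circ|\le V$, and $\log V$ is $M^{10}$-Lipschitz. Moreover,*
$$\int_{\{|g|\le M^{-14}V\}}\rho\,\omega\,d\gamma\le CM^{-3}\delta(f)+C\eta .\tag{4}$$

### 3.2. Data-Adaptive Kernel Functions

Let $m$ be the least odd integer with $m\ge M^{32}$, and let $k=M^{127}$. For a smoothed decision function $D$, we use the conformal factor
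$$c(x)=\psi(D(x)),\qquad \psi(z)=\prod_{i=0}^J(1+4^iz^2)^{-m}.\tag{5}$$
Like the factors in [4,5], it equals one on the current boundary and decreases with $|D|$. Because $\psi$ has poles at every dyadic scale, the method does not need to know $V$.

The next lemma is the main step. It says that $c$ times a polynomial of degree $k$ can do much better than the classifier from which $c$ was built.

**Lemma 3.** *Assume C1–C5. Let $f:\mathbb R^p\to[-1,1]$ depend only on the features in a set $U\supseteq S^*$, and put $D=\mathcal Tf$. There are functions $F,W$, and a polynomial $P$ of degree at most $k$ in the features of $U$, such that $|F|\le1$, $|W|\le\exp(M^{36})$, and*
$$\delta(F)\le CM^{-3}\delta(f)+C\eta,\qquad \|\psi(D)W-F\|_2\le\theta,\qquad\|W-P\|_2\le\theta .$$

### 3.3. An Algorithm

Set
$$\iota=q^{-1}\exp(-M^{38}),\qquad B=(2q)^{M^{300}},\qquad\lambda=B^{-2},\qquad n=\lceil B^8\log(2p)\rceil .$$
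Start from $f_0=0$. For $\tau=1,\dots,J$, perform three steps.

1. Select $S_\tau=\{j:I_j(\mathcal Tf_{\tau-1})\ge\iota\}$, and put $D_\tau=\Pi_{S_\tau}\mathcal Tf_{\tau-1}$.
2. On $n$ new observations, solve (1) with $c=c_\tau=\psi(D_\tau)$. Let $\hat w_\tau$ be any function whose objective is within $\theta$ of the minimum.
3. Let $f_\tau$ be $c_\tau\hat w_\tau$ clipped to $[-1,1]$.

Return $\hat f=\operatorname{sign}f_J$ and $\hat S=\{j:I_j(\hat f)>6\varepsilon\}$.

**Remark 1.** The first round has $c_1=1$ and is an ordinary kernel-penalized SVM. Step 2 always uses all $p$ features, so a feature missed in one round can enter later. The Gaussian integrals require no data and are computed by simulation, as described in Appendix A.4.

### 3.4. The Oracle Property

**Theorem 1.** *Assume C1–C5. The algorithm uses*
$$(2q)^{M^{O(1)}}\log(2p)\ \text{ observations and }\ (2p)^{M^{O(1)}}\ \text{ operations},$$
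*where the implied constants are absolute. With probability at least $1-\varepsilon$, both of the following hold.*

*(a) $P_X(\hat f\ne f_B)\le\varepsilon$. In particular, the excess misclassification risk is at most $\varepsilon$.*

*(b) $\{j:I_j(f_B)\ge12\varepsilon\}\subseteq\hat S\subseteq S^*$. Hence $\hat S=S^*$ if every feature in $S^*$ has influence at least $12\varepsilon$ on $f_B$.*

Suppose $\Lambda$ is bounded, $\ell$ and $L$ are at most polylogarithmic in $1/\varepsilon$, and $J$ is of order $\log(1/\varepsilon)$. Then both exponents are polylogarithmic in $1/\varepsilon$. The sample bound is the one obtained when $S^*$ is known, up to a factor $\log(2p)$. Features that affect only the noise level are excluded, even though they carry information about $Y$.

**Remark 2.** Let the smaller class have probability $\pi_+$. Taking $\varepsilon=\pi_+\varepsilon'$ makes both class-conditional error rates lie within $\varepsilon'$ of those of the Bayes rule. This choice adds only a multiple of $\log(1/\pi_+)$ to $J$.

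The boundary need not be algebraic. For $s>0$, define
$$\mathcal A_s=\{x\mapsto E\,v(x+sZ):\ |v|\le1\}.$$

**Corollary 1.** *Let $L_0\ge2$ and $g/L_0\in\mathcal A_{1/L_0}$, and assume C1 and C4. Let $J=\lceil C_1\{\Lambda^2+\log(L_0/\varepsilon)\}\rceil$, with $C_1=C_1(\kappa)$ sufficiently large. Suppose that*
$$|g|+\|\nabla g\|\ge2,\qquad \rho/L_0\le r\operatorname{sign}g\le L_0\rho$$
*outside a set of $\gamma$-measure $2^{-50J}$. Then the conclusions of Theorem 1 hold with $M\le CL_0^3J^2$.*

## 4. Examples and Comparisons

### 4.1. Examples

*A rare class with a curved boundary.* Let $|S^*|=q$ and $g(x)=(\|x_{S^*}\|^2-q)/\sqrt q-b$, with $b\ge1$. Condition C2 holds with $\ell=2$ and $L=b+O(J)$, uniformly in $q$. The boundary depends on $q$ independent directions.

*Gaussian discriminant analysis.* Suppose $X\mid Y\sim N(Y\mu,I_p)$ with $\mu\neq0$ and arbitrary class proportions. This is the simulation model of [5] after whitening. Here $\Lambda=\|\mu\|$ and $r$ is the hyperbolic tangent of an affine function, so $\ell=1$ and $\kappa=2$.

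*SVM boundaries.* Let $g(x)=b+\sum_i\alpha_i\exp\{-\sum_jw_j^2(x_j-z_{ij})^2\}$. When $2s\|w\|\le1$, each exponential is $\prod_j(1-2s^2w_j^2)^{-1/2}\le\sqrt2$ times a member of $\mathcal A_s$. The smoothness requirement of Corollary 1 therefore holds with $L_0=\max(2,\,2\|w\|,\,|b|+2\sum_i|\alpha_i|)$. The number of centers and the number of features do not enter.

### 4.2. Lower Bounds

The first lower bound shows that the gain comes from rescaling. It holds even with infinitely many observations. Related limitations of hinge-loss minimization appear in [25,26].

**Theorem 2.** *Take $c\equiv1$ in (1), and replace the empirical risk by the population risk. For all $k,d\ge1$ and $\lambda>0$, there is a distribution with*
$$X\sim\gamma,\qquad |r|\ge1/4,\qquad f_B(x)=\operatorname{sign}(x_1-b),\quad 0\le b\le1,$$
*for which some $w$ within $C(5/6)^d/\lambda$ of the minimum has $P_X(\operatorname{sign}w\ne f_B)\ge1/(C\sqrt d)$.*

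*For the usual SVM with a polynomial kernel of degree $d$, the same error bound holds for the exact population minimizer.*

An unscaled polynomial kernel thus needs degree of order $\varepsilon^{-2}$. The unscaled problem (1) needs $\log(1/\lambda)$ of order $\varepsilon^{-2}$ to guarantee error $\varepsilon$ for all solutions within $\varepsilon^{O(1)}$ of its minimum. With rescaling, the degree in Lemma 3 and $\log(1/\lambda)$ are polylogarithmic in $1/\varepsilon$ on the same distributions.

The second bound concerns statistical query algorithms. These see the data only through expectations of $[-1,1]$-valued functions, each reported to within a tolerance. The proof follows the hidden-direction method of [9,27].

**Theorem 3.** *For each $d\ge1$ and all sufficiently large $p$, there is a family of distributions with $X\sim\gamma$, $|r|\ge1/4$, and quadratic boundaries with the following properties. For every $J$, condition C2 holds with $L=O(dJ)$ outside a set of measure $2^{-4J}$. A deterministic statistical query algorithm with $P_X(\hat f\ne f_B)\le1/(C\sqrt d)$ throughout the family needs tolerance below $2p^{-d/8}$, or at least $p^{-d/4}e^{\sqrt p/C}-1$ queries.*

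In this model, the exponent in the running time must therefore grow as a power of $L$. By [13], it must also grow at least as $\log(1/\varepsilon)$. Theorem 1 has the right form in both parameters, up to the value of the power.

## 5. Concluding Remarks

Repeated conformal rescaling reduces the exponent for learning a nonsingular boundary from a power of $1/\varepsilon$ to a power of $\log(1/\varepsilon)$. It uses only convex SVM fits, and it selects features without searching over sets of size $q$.

The result is asymptotic. The powers of $M$ have not been optimized and are far too large to guide practice. For halfspaces, the specialized algorithm of [13] is faster. Our procedure also differs from that of [5]: it has several rounds, a smoothing step, a rational conformal factor and a convex penalty. We prove nothing about a single round with an exponential factor. Boundaries with corners and designs far from Gaussian are not covered.

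## Appendix A. Proof of Lemmas and Theorems

We choose $C_0$ last. By C5, $J$ and $M$ then exceed any prescribed constant. Also, any fixed power of $Me^{\Lambda^2}/\varepsilon$ is at most any prescribed positive power of $1/\theta$. We use three preliminary facts.

*Change of measure.* Gaussian concentration and $\int\omega\,d\gamma=1$ give $-\Lambda^2/2\le\int\log\omega\,d\gamma\le0$. Hence
$$\int\omega^2d\gamma\le e^{2\Lambda^2},\qquad\int\omega^{-1}d\gamma\le e^{\Lambda^2}.\tag{A1}$$
Consequently, if a random variable $\xi$ has $L^2$ norm at most $M^{10}\theta^{1/2}$, then $E[\omega(Z_t)|\xi|]\le\eta$ for every $t$.

*Small rotations.* If $v$ is $\Lambda'$-Lipschitz, then
$$\Pr\big(|v(Z_s)-v(Z)|>1/2\big)\le2\exp\{-1/(8s^2\Lambda'^2)\}.\tag{A2}$$
This is the Maurey–Pisier argument [28]. Write $v(Z_s)-v(Z)=\int_0^s\nabla v(Z_t)\cdot\dot Z_t\,dt$, where $\dot Z_t$ is standard Gaussian and independent of $Z_t$. Jensen's inequality shows that the difference is sub-Gaussian with variance proxy $s^2\Lambda'^2$.

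*Extrapolation weights.* For every polynomial $v$ of degree less than $J$, we have $\sum_ia_iv(t_i)=v(0)$. In particular, $\sum_ia_i=1$. The Lebesgue constant of the Chebyshev nodes is at most $1+\log J$. Markov's inequality for the derivative of $\sum_{i\ge1}\operatorname{sign}(a_i)l_i$ therefore gives
$$\sum_{i\ge1}|a_i|\le t_0\,\frac{2J^2}{h}(1+\log J)\le\frac1J.\tag{A3}$$
Finally, $M^{-9}\le t_0\le t_i\le h$ for all $i$.

### Appendix A.1. Proof of Lemma 1

*Step 1: the good set.* Given $Z=x$, write $\nabla g(x)=\beta\nu$, with $\beta\ge0$ and $\nu$ a unit vector. Decompose $Z'=Z^\perp+\zeta\nu$, where $\zeta$ is standard normal and independent of $Z^\perp$. Put
$$H(t,\zeta)=g\big(x\cos t+(Z^\perp+\zeta\nu)\sin t\big).$$
This is a trigonometric polynomial in $t$ and an algebraic polynomial in $\zeta$, each of degree at most $\ell$.

Let $b=\sqrt{2\log(1/\theta)}\ge2$. Then $\Pr(|\zeta|>b)\le\theta$, and the normal density is at least $\theta/3$ on $[-b,b]$. Each $Z_t$ has law $\gamma$. So the part of $[0,2\pi]\times[-b,b]$ where $|H|>L$ has expected area at most $6\pi\theta^3$.

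Let $\mathcal E$ be the event that $|H|\le2L$ on this rectangle. If $\mathcal E$ fails, the Bernstein and Markov derivative inequalities show that $|H|>L$ on an area of at least $1/(16\ell^3)$ around a maximum point. Hence $\Pr(\mathcal E^c)\le96\pi\ell^3\theta^3\le\theta^2/2$. Define
$$\mathcal G=\{x\notin\mathcal N:\ g(x)\ne0,\ \Pr(\mathcal E^c\mid Z=x)\le\theta\}.$$
Then $\gamma(\mathcal G^c)\le\theta$.

*Step 2: local expansion.* Fix $x\in\mathcal G$ and a value of $Z^\perp$ for which $\mathcal E$ holds. The same two inequalities give $|\partial_t^i\partial_\zeta^jH|\le2L\ell^{i+2j}$ on the rectangle. By Taylor expansion, these bounds hold with an extra factor $e^2$ for complex $|t|\le1/\ell$ and complex $\zeta$ within $\ell^{-2}$ of $[-b,b]$.

Let $G=(H-g(x))/t$, so that $G(0,\zeta)=\beta\zeta$. Since $L\ell^4h\le J^{-5}$, we have $\beta h\le1$. For $|t|\le4h$ and $\zeta$ as above, we also have
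$$|H-g(x)|\le\frac18,\qquad|G-\beta\zeta|\le\frac1{8\ell^2},\qquad|\partial_\zeta G-\beta|\le\frac18.\tag{A4}$$

Suppose $|g(x)|\ge1/2$. For $0<t\le h$ and $|\zeta|\le b$, the value $H$ has the sign of $g(x)$, and $|H|>1/4$. This proves (a). It also gives $T_tf^\circ(x)=f^\circ(x)+O(\theta)$, and (b) follows from (A3).

Now suppose $|g(x)|<1/2$, so that $\beta>1/2$ by C2. For $0<t\le h$, the function $H(t,\cdot)$ increases on $[-b,b]$ with slope between $3\beta t/4$ and $5\beta t/4$. The set where $|H|\le y$ has length at most $16y/(3t)$, which proves (a).

*Step 3: removal of the bias.* It remains to prove (b) when $\beta>1/2$. By (A4) and Rouché's theorem, $G(t,\cdot)$ has exactly one zero $\zeta_0(t)$ in $|\zeta|<\ell^{-2}$ whenever $|t|<4h$. This zero is holomorphic in $t$ and real for real $t$. It satisfies $|\zeta_0|\le1/4$ and $\zeta_0(0)=0$. With $\Phi$ the normal distribution function, set
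$$\Psi(t)=E\big[\{1-2\Phi(\zeta_0(t))\}1_{\mathcal E}\mid Z=x\big].$$
Then $\Psi$ is holomorphic and bounded by one on $|t|<4h$, and $\Psi(0)=0$. Its Taylor polynomial of degree $J-1$ has error at most $\theta$ on $[0,h]$. Therefore
$$\Big|\sum_ia_i\Psi(t_i)\Big|\le2\theta .$$

For $0<t\le h$ and $|\zeta|\le b$, we have $\operatorname{sign}(H-g(x))=\operatorname{sign}(\zeta-\zeta_0(t))$. The difference $\operatorname{sign}H-\operatorname{sign}(H-g(x))$ equals $2f^\circ(x)$ on an interval with endpoint $\zeta_0(t)$, and vanishes elsewhere. By the slope bounds, the normal measure of this interval lies between absolute constant multiples of
$$\mu(t)=\min\{1,|g(x)|/(\beta t)\}.$$
Thus
$$T_tf^\circ(x)=\Psi(t)+f^\circ(x)\Delta(t)+O(\theta),\qquad C^{-1}\mu(t)\le\Delta(t)\le C\mu(t).$$
The function $\mu$ is nonincreasing, so (A3) gives $\sum_ia_i\Delta(t_i)\ge(C^{-1}-C/J)\mu(t_0)$. Finally, $\mu(t_0)\ge\min(1,|g(x)|)$ because $\beta t_0\le1$. This proves (b). □

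Averaging (a) with $t=h$ gives
$$\gamma(|g|\le y)\le3M^5y+3\theta\qquad(0<y\le1/4).\tag{A5}$$

### Appendix A.2. Proof of Lemma 2

Write $u=u_f$. The first two assertions follow from (3) and (A3). For a unit vector $\nu$,
$$\partial_\nu T_tu(x)=\cot t\;E[u(Z_t)\,(Z'\cdot\nu)\mid Z=x].$$
Splitting at $|Z'\cdot\nu|=b=\sqrt{2\log(1/\theta)}$ gives $\|\nabla T_tu\|\le(bT_tu+\theta)/t$. Hence $\|\nabla V\|\le3bV/t_0\le M^{10}V$.

Next we bound the moment of $V$ of order $\kappa$. Let $x\in\mathcal G$, $t\in[t_0,h]$, and $v=T_tu(x)>0$. Lemma 1(a) gives
$$v\le3y/t+2\theta+y^{1-\kappa}T_t(u\rho)(x).$$
Choosing $y=tv/6$ and multiplying by $2v^{\kappa-1}$ yields
$$v^\kappa\le4\theta+Ct^{1-\kappa}T_t(u\rho)(x).$$
This is trivial if $v=0$. By (A2), $\omega(Z)\le2\omega(Z_t)$ except with probability $\theta$. So (A1) gives
$$\int T_t(u\rho)\,\omega\,d\gamma=E[\omega(Z)(u\rho)(Z_t)]\le2\delta(f)+\eta .$$
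Jensen's inequality in (3) now gives
$$\int V^\kappa\omega\,d\gamma\le CM^{9(\kappa-1)}(\delta(f)+\eta).\tag{A6}$$

Let $s=M^{-11}$, and write the left side of (4) as an expectation at $Z_s$. By (A2), $V(Z_s)\le2V(Z)$ and $\omega(Z_s)\le2\omega(Z)$ except with probability $2\theta$. The expectation is therefore at most
$$\eta+E\Big[2\omega(Z)\{2M^{-14}V(Z)\}^{\kappa-1}\,1\{|g(Z_s)|\le2M^{-14}V(Z)\}\Big].$$
Conditioning on $Z$ and applying Lemma 1(a) bounds this by $CM^{11-14\kappa}\int V^\kappa\omega\,d\gamma+C\eta$. Since $11-14\kappa+9(\kappa-1)\le-3$, inequality (4) follows from (A6). □

### Appendix A.3. Proof of Lemma 3

*Step 1: two scalar functions.* Define the majority polynomial
$$Q(z)=\sum_{i=0}^m\binom mi\Big(\frac{1+z}2\Big)^i\Big(\frac{1-z}2\Big)^{m-i}\operatorname{sign}(2i-m).$$
It is odd, and $|Q(z)|\le\max(1,|z|)^m$ for real $z$. By Hoeffding's inequality, $Q(z)\ge1-2e^{-mz^2/2}\ge1-\theta$ on $[M^{-15},1]$.

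For $0\le j\le J$, put $N_j(z)=\sum_{i=0}^j2^i/(1+4^iz^2)$. Then
$$\tfrac15\le N_j(z)\,(|z|+2^{-j})\le6\qquad(|z|\le2).\tag{A7}$$
For the upper bound, $2^{-j}N_j\le2$ and $|z|N_j\le\sum_i\min\{2^i|z|,(2^i|z|)^{-1}\}\le4$. For the lower bound, keep only the largest $i\le j$ with $2^i|z|\le2$. That term is at least $2^i/5$, and either $i=j$ or $2^i>1/|z|$.

*Step 2: a better classifier.* Put $D^\circ=\mathcal Tf^\circ$ and $z_j=D^\circ N_j(D)/36$. Then $|z_j|\le2^J$ everywhere. Let $j(x)$ be the least $j\ge0$ with $2^{-j}\le V(x)$. Thus $j(x)\le J$ and $V/3\le2^{-j(x)}\le V$.

Take $s=M^{-28}$ and $\chi_j=T_s1\{j(\cdot)=j\}$. Define $W$ by
$$\psi(D)W=\sum_{j=0}^J\chi_j\,Q(z_j).\tag{A8}$$
The value of the right side at $Z$ is $E[Q(z)\mid Z]$, where $z=z_{j(Z_s)}(Z)$.

Let $\mathcal E'$ be the event $1/2\le V(Z_s)/V(Z)\le2$. By Lemma 2 and (A2), its complement has probability at most $2\exp(-M^{36}/8)$. On $\mathcal E'$, we have $V(Z)/6\le2^{-j(Z_s)}\le2V(Z)$. Since $|D-D^\circ|\le V$, inequality (A7) gives
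$$\frac{|D^\circ|}{180(|D^\circ|+3V)}\le|z|\le1\quad\text{on }\mathcal E',\tag{A9}$$
with $D^\circ$ and $V$ evaluated at $Z$. Set $F(Z)=E[Q(z)1_{\mathcal E'}\mid Z]$. Then $|F|\le1$ and
$$\|\psi(D)W-F\|_2\le2^{Jm}\sqrt2\exp(-M^{36}/16)\le\theta .$$

Suppose $Z\in\mathcal G$ and $|g|>\max(M^{-14}V,M\theta)$ at $Z$. Lemma 1(b) gives $f^\circ D^\circ\ge C^{-1}M^{-14}V$. The number $z$ has the sign of $D^\circ$, so (A9) gives $f^\circ z\ge M^{-15}$ on $\mathcal E'$. At such points, $u_F\le\theta+\Pr(\mathcal E'^c\mid Z)$.

By (A5), the set $\mathcal G^c\cup\{|g|\le M\theta\}$ has $\gamma$-measure at most $CM^6\theta$. Now (A1) and Lemma 2 yield
$$\delta(F)\le\int_{\{|g|\le M^{-14}V\}}\rho\,\omega\,d\gamma+C\eta\le CM^{-3}\delta(f)+C\eta .$$

*Step 3: the numerator has low degree.* The denominator of $N_j$ divides $\prod_{i=0}^J(1+4^iz^2)$. By (A8), $W$ is therefore a polynomial in $D,D^\circ,\chi_0,\dots,\chi_J$. Its degree is at most $1+m(2J+2)\le M^{34}$. The absolute values of its coefficients sum to at most $\exp(CmJ^2)\le\exp(M^{35})$.

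The classes $\mathcal A_s$ are convex and symmetric, contain the constant one, and grow as $s$ decreases. Also $\mathcal A_{\tan t}=\{T_tv:|v|\le1\}$. Hence $D/2$, $D^\circ/2$ and all the $\chi_j$ belong to $\mathcal A_s$.

A product of $N$ members of $\mathcal A_s$ belongs to $\mathcal A_{s/\sqrt N}$. To see this, take independent standard Gaussian vectors $Z^1,\dots,Z^N$ with mean $\bar Z$. Then
$$\prod_iE\,v_i(x+sZ^i)=E\prod_iv_i\big(x+s\bar Z+s(Z^i-\bar Z)\big),$$
and $\bar Z\sim N(0,I_p/N)$ is independent of the differences $Z^i-\bar Z$.

Taking $N=M^{34}$ gives $\exp(-M^{36})W\in\mathcal A_{M^{-45}}$. In particular, $|W|\le\exp(M^{36})$. Let $P$ be the Hermite expansion of $W$ truncated at degree $k$. The operator $T_t$ multiplies the component of degree $i$ by $\cos^it$, so
$$\|W-P\|_2\le\exp(M^{36})(1+M^{-90})^{-k/2}\le\theta .$$
Every function in the construction depends only on the features in $U$, and so does $P$. □

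### Appendix A.4. Proof of Theorem 1: The Oracle Property

We allow for simulation error. It suffices that $S_\tau$ contain every feature with influence at least $2\iota$ and none with influence below $\iota/2$. Likewise, $D_\tau$ need only be within $\sqrt\iota$ of $\Pi_{S_\tau}\mathcal Tf_{\tau-1}$ in $L^2(\gamma)$. Step 5 shows that these requirements fail with probability at most $\theta$ per round. In Steps 1–3, we condition on $f_{\tau-1}$, $S_\tau$ and $D_\tau$, and assume the requirements hold.

*Step 1: selection loses nothing.* The Gaussian Poincaré inequality gives
$$\sum_jI_j(\mathcal Tf_{\tau-1})\le\int\|\nabla\mathcal Tf_{\tau-1}\|^2d\gamma\le4/t_0^2\le4M^{18}.$$
So $U=S_\tau\cup S^*$ has at most $q+8M^{18}/\iota$ elements. Let $f=\Pi_Uf_{\tau-1}$ and $D=\mathcal Tf=\Pi_U\mathcal Tf_{\tau-1}$. The function $u_f$ is affine in $f$, and $f^\circ,\rho,\omega$ depend only on $S^*$. Hence $\delta(f)=\delta(f_{\tau-1})$.

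The influence $I_j$ is the sum of the squared Hermite coefficients that involve feature $j$. Consequently,
$$\|D-\Pi_{S_\tau}\mathcal Tf_{\tau-1}\|_2^2\le\sum_{j\in S^*\setminus S_\tau}I_j(\mathcal Tf_{\tau-1})\le2q\iota ,$$
and $\|D-D_\tau\|_2\le3\exp(-M^{38}/2)$.

Apply Lemma 3 to $f$. Since $0<\psi\le1$ and $|\psi'|\le m2^{J+1}$,
$$\|c_\tau P-F\|_2\le\|P-W\|_2+\|(c_\tau-\psi(D))W\|_2+\|\psi(D)W-F\|_2\le3\theta.\tag{A10}$$

*Step 2: passage to Gaussian kernels.* Write $P=\sum_\alpha b_\alpha x^\alpha$. There are at most $(|U|+1)^k$ Hermite terms in $P$. The absolute monomial coefficients of each orthonormal Hermite polynomial of degree at most $k$ sum to at most $k!$. Thus
$$\sum_\alpha|b_\alpha|\le k!\,(|U|+1)^k\|P\|_2\le B_1:=(2q)^{M^{166}}.$$
Let $\sigma=B_1^{-2}$, let $A(\alpha)$ be the support of $\alpha$, and put
$$\tilde w=\sum_\alpha b_\alpha x^\alpha\exp(-\sigma\|x_{A(\alpha)}\|^2).$$
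The inequality $1-e^{-y}\le y$ and Gaussian moments give $\|\tilde w-P\|_2\le B_1\sigma(Ck)^{k+2}\le\theta$.

In one variable, the squared kernel norm of $v$ is a constant multiple of $\int|\hat v(\xi)|^2e^{\xi^2/2}d\xi$. For complex $z$ with $|z|=\sqrt\sigma$, the Fourier transform of $e^{zx-\sigma x^2}$ is bounded by $C\sigma^{-1/2}e^{-\xi^2/(8\sigma)}$. The kernel norm of this function is therefore at most $C\sigma^{-1/4}$. By Cauchy's formula in $z$, the norm of $x^ie^{-\sigma x^2}$ is at most $C\,i!\,\sigma^{-i/2-1/4}$. Taking tensor products and using (A10), we obtain
$$\Omega(\tilde w)\le B_1(Ck/\sigma)^k\le B,\qquad\|c_\tau\tilde w-F\|_2\le4\theta.\tag{A11}$$

*Step 3: one round halves the error.* Let $R(v)=E(1-Yv(X))_+$, and let $R_n$ be its empirical version. Comparison with $w=0$ gives $\Omega(\hat w_\tau)\le2/\lambda$. With independent random signs $\epsilon_i$, symmetrization and contraction give
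$$E\sup_{\Omega(w)\le2/\lambda}(R-R_n)(c_\tau w)\le\frac4\lambda\,E\max_A\Big\|\frac1n\sum_i\epsilon_ic_\tau(x_i)K_A(x_i,\cdot)\Big\|_{H_A}.$$
Each norm has mean at most $n^{-1/2}$ and bounded differences $2/n$. There are at most $(2p)^k$ sets $A$. The right side is thus at most $C\lambda^{-1}\sqrt{k\log(2p)/n}\le\theta$.

Clipping does not increase $R$. Comparing $\hat w_\tau$ with $\tilde w$, and using (A1) and (A11), we get
$$E\,R(f_\tau)\le R(c_\tau\tilde w)+\lambda B+2\theta\le R(F)+C\eta .$$
For $|v|\le1$, we have $R(v)-R(f^\circ)=2\int rf^\circ u_v\,\omega\,d\gamma$. By C3 and (A1),
$$2\delta(v)/L-4\eta\le R(v)-R(f^\circ)\le2L\delta(v)+2\eta .$$
Applying the lower bound to $f_\tau$ and the upper bound to $F$ gives
$$E\,\delta(f_\tau)\le L^2\delta(F)+CL\eta\le CL^2M^{-3}\delta(f_{\tau-1})+CL^2\eta .$$

*Step 4: iteration.* Since $\delta\le1$, a simulation failure adds at most $\theta$ to the expectation. Unconditionally, then,
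$$E\,\delta(f_\tau)\le\tfrac12E\,\delta(f_{\tau-1})+M^3\eta .$$
It follows that $E\,\delta(f_J)\le2^{-J}+2M^3\eta\le\theta^{1/4}$.

On $\{\hat f\ne f^\circ\}$, we have $u_{f_J}\ge1/2$. With $y=\theta^{1/(4\kappa)}$, (A1) and (A5) give
$$E\,P_X(\hat f\ne f^\circ)\le P_X(|g|\le y)+2y^{1-\kappa}\theta^{1/4}\le\theta^{1/(9\kappa)}.$$
By (A1), $\gamma(\cdot)\le e^{\Lambda^2/2}P_X(\cdot)^{1/2}$. So the expected disagreement with $f^\circ$ is at most $\varepsilon^2/4$ under both $P_X$ and $\gamma$. With probability at least $1-\varepsilon$, both disagreements are at most $\varepsilon/2$.

Outside $\mathcal N$, we have $f_B=f^\circ$ almost everywhere. Thus $\hat f$ differs from $f_B$ on a set of measure at most $\varepsilon$ under both laws, which proves (a).

Functions $v,v'$ with values $\pm1$ satisfy $|I_j(v)-I_j(v')|\le4\gamma(v\ne v')$. Comparison with $f^\circ$ gives $I_j(\hat f)\le2\varepsilon$ for $j\notin S^*$. Comparison with $f_B$ gives $I_j(\hat f)\ge8\varepsilon$ when $I_j(f_B)\ge12\varepsilon$. This proves (b), even if the final influences are computed only to within $\varepsilon$. The probability bound has room for one further simulation failure of probability $\theta$.

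*Step 5: computation.* We count arithmetic operations, evaluations of elementary functions, and Gaussian draws. Replace the Gaussian expectation defining $D_\tau$ by an average over $n$ stored draws. The expected squared $L^2(\gamma)$ error is at most $4/n$, so it exceeds $\iota$ with probability at most $\theta/2$.

Each $I_j(\mathcal Tf_{\tau-1})$ has a bounded unbiased estimate. It is half the product of two conditionally independent one-draw estimates of $\mathcal Tf_{\tau-1}(Z)-\mathcal Tf_{\tau-1}(Z^{(j)})$. By Hoeffding's inequality, $n$ repetitions estimate all $p$ influences to within $\iota/2$, except with probability $\theta/2$. The influences of $\hat f$ are estimated directly.

By the representer theorem, (1) is a second-order cone program of size polynomial in $n(2p)^k$. One evaluation of $f_\tau$ takes $n(J+1)$ evaluations of $f_{\tau-1}$ and at most $n(2p)^k$ kernel evaluations. The total cost is $\{n(2p)^k\}^{O(J)}=(2p)^{M^{O(1)}}$. The total sample size is $Jn$. □

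### Appendix A.5. Proof of Corollary 1

Let $g_\ell$ be the Hermite truncation of $g$ at degree $\ell=\lceil CL_0^2J\rceil$. It depends only on $S^*$, and
$$\int\big\{(g-g_\ell)^2+\|\nabla(g-g_\ell)\|^2\big\}d\gamma\le L_0^2\sup_{i>\ell}(1+i)(1+L_0^{-2})^{-i}\le\theta^{70}.$$
Both differences are thus at most $\theta^{10}$ outside a set of measure $\theta^{50}$. So $g_\ell$ satisfies C2, with $L=2^\kappa L_0$, outside a set of measure $\theta^{40}$. The lower bound on $J$ in C5 holds when $C_1$ is large.

Inequality (A5) uses only C2 and C5. Applying it with $10J$ in place of $J$ gives $\gamma(|g_\ell|\le2\theta^{10})\le\theta^5$. Outside these exceptional sets, $g/g_\ell\in[1/2,2]$, so C3 holds for $g_\ell$. Their total measure is at most $\theta^4$, and Theorem 1 applies. □

### Appendix A.6. Proof of Theorem 2

Let $\varphi$ be the standard normal density. We use the Nikolskii inequality of [29]: every univariate polynomial $P$ of degree at most $d$ satisfies $\sup|P|\varphi\le C\sqrt d\int|P|\varphi$.

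Choose $\mathcal I=[0,b]$, where $b\le1$ is a sufficiently small constant multiple of $d^{-1/2}$. Then $\int_{\mathcal I}|P|\varphi\le\frac16\int_{\mathcal I^c}|P|\varphi$ for all such $P$. Applying the Hahn–Banach theorem in $L^1(\mathcal I^c,\varphi)$ to $P\mapsto\frac34\int_{\mathcal I}P\varphi$ gives a function $\xi$ with
$$\xi=-\tfrac34\ \text{on }\mathcal I,\qquad|\xi|\le\tfrac18\ \text{off }\mathcal I,\qquad\int\xi P\varphi=0\quad(\deg P\le d).\tag{A12}$$

Let $\pi_0(x)=\Pr(Y=1\mid X=x)$ equal $3/4$ for $x_1\ge0$ and $1/4$ otherwise. The penalized risk is convex, continuous and coercive on $\bigoplus_AH_A$, so it has a minimizer $w$. By the subdifferential formula for convex integral functionals [30], there are measurable subgradients $s_\pm(x)$ of $z\mapsto(1\mp z)_+$ at $w(x)$ such that
$$\int\{\pi_0s_++(1-\pi_0)s_-\}(v-w)\,d\gamma+\lambda\{\Omega(v)-\Omega(w)\}\ge0\quad\text{for all }v.$$
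Always $1\le s_--s_+\le2$. Put $\pi_1=\pi_0+\xi(x_1)/(s_--s_+)$. This is a conditional probability with $|2\pi_1-1|\ge1/4$, and its Bayes rule is $\operatorname{sign}(x_1-b)$ almost everywhere. By convexity, its hinge risk $R_1$ satisfies
$$R_1(v)+\lambda\Omega(v)\ge R_1(w)+\lambda\Omega(w)-\int\xi(x_1)(v-w)\,d\gamma.\tag{A13}$$
The same argument applies to a polynomial kernel of degree $d$ with squared norm penalty. In that case the last integral vanishes, so $w$ minimizes both objectives.

For the Gaussian kernels, fix all coordinates of $v\in H_A$ except $x_1$. The result is either constant or of the form $E[a(T)e^{iTx_1}]$, with $T$ standard normal and $E|a(T)|^2\le\|v\|_{H_A}^2$. For $j\ge1$, its $j$th normalized Hermite coefficient is at most
$$\|v\|_{H_A}\{E[T^{2j}e^{-T^2}]/j!\}^{1/2}\le(2/3)^{j/2}\|v\|_{H_A}$$
in absolute value. By (A12), $|\int\xi v\,d\gamma|\le C(5/6)^d\,\Omega(v)$. Minimizers of either objective have $\Omega\le1/\lambda$. So (A13) shows that $w$ is within $C(5/6)^d/\lambda$ of the second minimum.

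The two Bayes rules disagree on $\{x_1\in\mathcal I\}$. Therefore $\operatorname{sign}w$ differs from one of them on at least half of this set, whose measure is of order $d^{-1/2}$. □

### Appendix A.7. Proof of Theorem 3

For a unit vector $\nu$, let $\xi_\nu(x)=\xi(\nu\cdot x)$ with $\xi$ from (A12), and let $r=\frac12+\xi_\nu$. Then $|r|\ge1/4$, and $f_B$ is almost everywhere the sign of
$$g(x)=(2\nu\cdot x/b-1)^2-1.$$
We have $|g|+\|\nabla g\|\ge1$ everywhere, and $|g|\le CdJ$ outside a set of measure $2^{-4J}$.

A random choice gives $e^{\sqrt p/C}$ unit vectors with pairwise inner products at most $p^{-1/4}$ in absolute value. Put $\varrho=p^{-d/4}$. By (A12) and the Hermite expansion, $|\int\xi_\nu\xi_{\nu'}d\gamma|\le\varrho$ for distinct vectors in this family.

Suppose $|\phi|\le1$ and $|\int\phi\xi_\nu d\gamma|>\sqrt{2\varrho}$ for $N\ge1$ of these vectors. Summing with signs and applying Cauchy–Schwarz gives $2\varrho N^2<N+\varrho N^2$. Hence $N<1/\varrho$.

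Every query has the form $\phi_0(x)+y\phi(x)$ with $|\phi|\le1$. Answer each one as though $r\equiv1/2$. If the tolerance is at least $2p^{-d/8}$, each answer is invalid for fewer than $1/\varrho$ vectors. The same count applies with $\phi$ equal to the output $\hat f$. With fewer queries than stated, some $\nu$ therefore makes all the answers valid and has $|\int\hat f\xi_\nu d\gamma|\le\sqrt{2\varrho}$.

Let $\mu=\int_{\mathcal I}\varphi$, which is of order $d^{-1/2}$. Since $\int\xi_\nu d\gamma=0$, we have $\int f_B\xi_\nu d\gamma=3\mu/2$. If $\gamma(\hat f\ne f_B)\le\mu/2$, then $\int\hat f\xi_\nu d\gamma\ge3\mu/4$. This exceeds $\sqrt{2\varrho}$ for large $p$, a contradiction. □
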